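# Order-Preserving and Doubly Robust Loss Functions for Risk Scores with Right Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Han et al. (2026) learn a risk score from a loss that averages an inner function $h$ over each risk set and then applies an outer function $f$. In this article, we determine which convex losses of this form order subjects correctly. Under proportional hazards with covariate-dependent censoring, exactly two families do so. They recover the log hazard ratio up to a known factor, whereas every other loss can reverse an arbitrarily large hazard ratio. Under independent censoring with arbitrary hazards, one inequality in $f$ and $h$ is necessary and sufficient. The losses that are correct whenever either assumption holds are the Cox loss and the pairwise losses whose slope satisfies detailed balance and lies between the Barker and Metropolis acceptance probabilities.

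**Keywords:** detailed balance, double robustness, proportional hazards model, risk score, survival analysis

## 1. Introduction

A risk score is used to decide which patients need attention first. If one patient is less likely than another to be alive at every time point, the first patient should not receive the lower score. For a score learned by a flexible method from a large censored sample, whether this holds depends on the loss function.

Many losses are in use. The partial likelihood of Cox (1972) was combined with neural networks by Katzman et al. (2018) and Kvamme et al. (2019). Steck et al. (2007) considered pairwise logistic and exponential losses, and Wang et al. (2016) derived a hinge loss on risk sets. Han et al. (2026) introduced a general loss indexed by two functions $(f,h)$ and bounded the excess risk of a deep network relative to the population minimizer. They left open how that minimizer should be interpreted and when one pair is preferable to another.

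In this article, we ask for which pairs the minimizer puts subjects in the right order. We give necessary and sufficient conditions for convex losses in two regimes. In the first, hazards are proportional and censoring may depend on the covariates. In the second, censoring is independent of the covariates and hazards are arbitrary. Intersecting the answers identifies all *doubly robust* losses, which need only one of the two assumptions.

Our results relate to the closest earlier work as follows.

(i) In bipartite ranking, the identity $\dot h(u)=e^{cu}\dot h(-u)$ is known to give a closed-form optimal score (Menon and Williamson, 2016; Uematsu and Lee, 2017). It is not needed there for correct ordering, since every differentiable monotone convex loss with nonzero slope at the origin is consistent (Gao and Zhou, 2015). We show that censoring makes it necessary when $f$ is linear, and we also solve the problem for general $f$.

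(ii) Duchi et al. (2010) and Calauzènes et al. (2012) proved that convex surrogates are inconsistent for general pairwise preferences. Our use of unevenly weighted comparisons follows the spirit of their constructions. In our regimes some convex losses succeed, and we find all of them.

(iii) Nowak-Vila et al. (2023) gave sufficient conditions for particular procedures to be consistent for the concordance index under covariate-independent censoring. DiRienzo and Lagakos (2001) gave censoring conditions under which tests from a misspecified Cox model remain centered under the null hypothesis. Neither work characterizes the admissible losses.

(iv) Several members of our families are familiar. The logistic loss is the partial likelihood with one sampled control (Goldstein and Langholz, 1992). The second family contains risk-set versions of the $p$-norm push (Rudin, 2009; Menon and Williamson, 2016) and the $\gamma$-divergence (Fujisawa and Eguchi, 2008). Our contribution is that the lists are complete.

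Section 2 defines the loss and the ordering requirement. Section 3 gives the characterizations and three examples, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. Estimation Method and Validity

Denote the failure time, censoring time and covariate vector by $T$, $C$ and $X$. We observe $n$ independent copies of $(X,\Delta,Y)$, where $Y=\min(T,C)$ and $\Delta=I(T\le C)$. A *model* is a law of $(X,T,C)$ such that, for some $\tau>0$:

- $T$ and $C$ are independent given $X$;
- $T$ has a bounded measurable conditional hazard $\lambda(t\mid x)$ on $[0,\tau]$;
- $C\le\tau$ and $\inf_xP(C=\tau\mid X=x)>0$.

Write $S(t\mid x)$ for the conditional survival function, $P_X$ for the law of $X$, and $\mu_t$ for the law of $X$ given $Y\ge t$. A *score* is a bounded measurable function $g$. The estimator of Han et al. (2026) minimizes

$$
PR_n(g)=\frac1n\sum_{i=1}^n\Delta_i f\left[\frac{\sum_{k}I(Y_k\ge Y_i)h\{g(X_k)-g(X_i)\}}{\sum_{k}I(Y_k\ge Y_i)}\right]
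$$

over a class of networks bounded by a constant $\mathcal B$. The population loss is

$$
PR(g)=\int_0^\tau P(Y\ge t)\int\lambda(t\mid x)\,f\left[\int h\{g(z)-g(x)\}\mu_t(dz)\right]\mu_t(dx)\,dt. \tag{1}
$$

Write $x\succ x'$ if $S(t\mid x)\le S(t\mid x')$ for all $t\le\tau$, with strict inequality for some such $t$. A score is *concordant* if $g(X)\ge g(\tilde X)$ almost surely on $\{X\succ\tilde X\}$, where $\tilde X$ is an independent copy of $X$. The pair $(f,h)$ is *valid* for a class of models if every model in the class satisfies

$$
\inf\{PR(g):g\text{ is concordant}\}=\inf_gPR(g).
$$

This weak requirement says only that the loss gains nothing by misordering. We study two classes.

- $\mathcal P_{\rm PH}$: the hazard is $\lambda_0(t)e^{\theta(x)}$, with $\theta$ bounded and $\Lambda_0(\tau)>0$, where $\Lambda_0(t)=\int_0^t\lambda_0$.
- $\mathcal P_{\rm IC}$: $C$ is independent of $(X,T)$.

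Our negative results take the following form. Let $X$ have finite support containing $x\succ x'$. The loss *reverses $(x,x')$ by $M>0$* if there are a score $g^\circ$ and $\zeta>0$ such that

$$
PR(g)-PR(g^\circ)\ge\zeta\{g(x)-g(x')+M\}\quad\text{for all }g. \tag{2}
$$

Every score that fits as well as $g^\circ$ then places $x$ at least $M$ below $x'$. Concordant scores lose at least $\zeta M$, so validity fails.

Two pairs are *equivalent* if $\tilde h=a_1h+b_1$ and $\tilde f(a_1t+b_1)=a_2f(t)+b_2$ for $t\in h(\mathbb R)$, with $a_1,a_2>0$. Their losses differ by an increasing affine map.

## 3. Theoretical Results and Examples

Dots denote derivatives, and $\dot h_-$ and $\dot h_+$ are the left and right derivatives of $h$. We assume the following throughout.

(C1) The function $h:\mathbb R\to\mathbb R$ is convex and nondecreasing, and $h(u)<h(0)$ for $u<0$. The function $f$ is twice continuously differentiable, with $\dot f>0$, on an open interval containing $h(\mathbb R)$.

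(C2) For every probability vector $(\pi_1,\dots,\pi_k)$, the function $f\{\sum_j\pi_jh(u_j)\}$ is convex in $(u_1,\dots,u_k)$.

(C3) The functions $h$ and $f\circ h$ are not both affine.

Condition (C1) permits kinks and flat pieces, and its strict inequality excludes losses that constant scores always minimize. Condition (C2) makes $PR$ convex, by approximation with simple functions. It holds for the Cox loss and whenever $f$ is convex. Condition (C3) excludes the loss that is linear in $g$.

Define $\varphi_d(u)=(e^{du}-1)/d$ for $d\ne0$, and $\varphi_0(u)=u$.

**Theorem 1** *The pair $(f,h)$ is valid for $\mathcal P_{\rm PH}$ if and only if it is equivalent to one of the following:*

*(I) $f(t)=t$, and $h$ is continuously differentiable with $\dot h(u)=e^{cu}\dot h(-u)$ for some $c>0$ and all $u$;*

*(II) $h=\varphi_d$ and $f=\varphi_\gamma\circ\varphi_d^{-1}$, where $d,\gamma\ge0$ and $c=d+\gamma>0$.*

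*More precisely:*

*(i) For these pairs, every model in $\mathcal P_{\rm PH}$ and every $\mathcal B$, there is $\kappa>0$ such that*

$$
PR(g)-PR(\theta/c)\ge\kappa\,{\rm Var}\{g(X)-\theta(X)/c\}\quad\text{whenever }\|g\|_\infty\le\mathcal B.
$$

*(ii) For any other pair and any $M>0$, there is a model in $\mathcal P_{\rm PH}$ with finite covariate support in which the loss reverses some $(x,x')$ by $M$, although $\theta(x)-\theta(x')>M$. Each of $x$ and $x'$ has probability at least $1/2-1/M$.*

Thus a loss that always orders subjects correctly in $\mathcal P_{\rm PH}$ must estimate the log hazard ratio itself, up to scale. Part (i) also turns any excess-risk bound into an $L_2$ bound for $\theta$ modulo constants. Han et al. (2026) gave such a conversion for the Cox pair.

For the second regime, let $v\in\mathbb R$ and let $\nu$ be a compactly supported probability measure on $\mathbb R$. With $H=\int h\,d\nu$ and $K=\int\dot h_-\,d\nu$, define

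$$
\Gamma(v,\nu)=\ddot f(H)K\{h(v)-H\}+\dot f(H)\{\dot h_-(v)-K\}+\dot f\left\{\int h(w-v)\nu(dw)\right\}\dot h_+(-v).
$$

**Theorem 2** *The pair $(f,h)$ is valid for $\mathcal P_{\rm IC}$ if and only if*

$$
\Gamma(v,\nu)\ge0\quad\text{for all }v\text{ and all finitely supported }\nu. \tag{3}
$$

*If (3) holds, then in every such model and for every $\mathcal B$, a concordant score minimizes $PR$ over $\{\|g\|_\infty\le\mathcal B\}$. If (3) fails, the loss reverses some $(x,x')$ in a model with finite covariate support and $C\equiv\tau$.*

The quantity $\Gamma$ measures how strongly the loss lowers a subject's score when that subject outlives someone whose score is higher by $v$. The terms $-H$ and $-K$ arise from division by the size of the risk set. For $f(t)=t$, condition (3) reads

$$
\dot h_-(v)+\dot h_+(-v)\ge\sup_w\dot h_-(w)\quad\text{for all }v. \tag{4}
$$

**Theorem 3** *The pair $(f,h)$ is valid for $\mathcal P_{\rm PH}\cup\mathcal P_{\rm IC}$ if and only if, for some $c>0$, it is equivalent either to the Cox pair $(\log t,e^{cu})$ or to a pair with $f(t)=t$ and*

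$$
\dot h(u)=e^{cu}\dot h(-u),\qquad\frac{e^{cu}}{1+e^{cu}}\le\dot h(u)\le\min(1,e^{cu})\quad\text{for all }u. \tag{5}
$$

*The list is unchanged if $\mathcal P_{\rm IC}$ is restricted to models with non-crossing survival curves. For the listed pairs and any model in $\mathcal P_{\rm PH}\cup\mathcal P_{\rm IC}$ with positive hazard, every minimizer satisfies $g(X)>g(\tilde X)$ almost surely on $\{X\succ\tilde X\}$.*

The bounds in (5) are the acceptance probabilities of Barker (1965) and Metropolis et al. (1953). To see why Markov chains appear, consider a risk set with group proportions $\pi_i$ and hazards $r_i$. Run a chain that jumps from $i$ to $j$ at rate $\pi_j\dot f(H_i)\dot h(g_j-g_i)$, where $H_i=\sum_k\pi_kh(g_k-g_i)$. A score is optimal for this risk set exactly when the law of the failing subject, proportional to $r_i\pi_i$, is stationary. Maystre and Grossglauser (2015) used this kind of representation for Plackett–Luce likelihoods.

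The Cox loss gives the heat-bath chain, and (I) is the detailed balance condition of Hastings (1970). Given balance and $\sup\dot h=1$, the upper bound in (5) is automatic. What independent censoring adds is that the slope must be bounded and at least Barker's.

The reversals above are inherited by the estimator.

**Corollary 4** *Suppose that (2) holds in a model with finite covariate support. Let $\check g_n$ minimize $PR_n$ over a class bounded by a fixed $\mathcal B$ that contains, for large $n$, a function equal to $g^\circ$ on the support. Then $\limsup_n\{\check g_n(x)-\check g_n(x')\}\le-M$ almost surely.*

For convex $f$, no reversal occurs when both assumptions hold.

**Proposition 5** *If $f$ is convex, then $(f,h)$ is valid for the models in $\mathcal P_{\rm IC}$ whose hazard curves do not cross. In particular, it is valid for $\mathcal P_{\rm PH}\cap\mathcal P_{\rm IC}$.*

The simulations in Section 4 of Han et al. (2026) combine independent censoring with non-crossing hazards, so they do not probe the distinctions in Table 1.

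| Loss | $f(t)$ | $h(u)$ | Valid for $\mathcal P_{\rm PH}$ | Valid for $\mathcal P_{\rm IC}$ |
|---|---|---|---|---|
| Cox | $\log t$ | $e^u$ | yes | yes |
| Logistic (Barker) | $t$ | $\log(1+e^u)$ | yes | yes |
| Metropolis | $t$ | $e^{\min(u,0)}+[u]_+$ | yes | yes |
| Power of exponential | $t^\gamma,\ \gamma>0$ | $e^u$ | yes | no |
| Hinge | $t$ | $[a+u]_+$ | no | yes |
| Shifted Cox | $\log(a+t),\ a\le1$ | $e^u$ | no | yes |
| Squared hinge | $t$ | $[a+u]_+^2$ | no | no |

Table 1: Validity of the loss (1), where $a>0$ and $[u]_+=\max(u,0)$.

*Example* **1.** The hinge loss satisfies (4) but belongs to neither family of Theorem 1. For a concrete failure, take four groups with relative hazards $r_i=i$. Consider three risk sets split evenly on $\{1,2\}$, $\{2,3\}$ and $\{1,4\}$. Up to constants, the set $\{i,j\}$ with $i<j$ contributes

$$
r_i[a+u]_++r_j[a-u]_+,\qquad u=g_j-g_i,
$$

which is minimized only at $u=a$. The unique minimizer with $g_1=0$ is therefore $(0,a,2a,a)$. It ranks the most endangered group below group 3.

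By convexity, this ordering persists when each risk set receives a small share of the other groups. Lemma 6 below realizes those risk sets by censoring. The squared hinge loss also lies outside both families, and it violates (4) as well.

*Example* **2.** Let $f(t)=t$ and $\dot h(u)=(1+e^{-qu})^{-1/q}$ with $q>0$. All these losses belong to (I) with $c=1$, and they satisfy (5) exactly when $q\ge1$. The value $q=1$ gives the logistic loss.

The limit $q\to\infty$ gives the Metropolis loss in Table 1. It agrees with the hinge $[1+u]_+$ on misordered pairs, where $u\ge0$. Replacing the other half of the hinge by an exponential tail thus makes it doubly robust.

*Example* **3.** Let $h(u)=e^u$. The choice $f(t)=t^\gamma$ is equivalent to a member of (II) and estimates $\theta/(1+\gamma)$. By Theorem 3, it is not valid for $\mathcal P_{\rm IC}$ for any $\gamma>0$.

The choice $f(t)=\log(a+t)$ with $a>0$ belongs to neither family. With $y=e^v$, direct calculation gives

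$$
\Gamma(v,\nu)=\frac{a^2y^2+(1-a)H(ay+H)+a^2+2aH}{(a+H)^2(ay+H)}.
$$

Hence it is valid for $\mathcal P_{\rm IC}$ exactly when $a\le1$.

## 4. Discussion

The results give a criterion for choosing $(f,h)$. An analyst who is unsure whether hazards are proportional or censoring is independent can use the Cox loss or a loss satisfying (5). No other loss satisfying (C1)–(C3) is protected by each assumption alone.

The negative results are worst-case statements. Their constructions use heavy censoring and do not show how often reversals occur in practice. Nonconvex losses are not classified here. They include the sigmoid loss and the indicator loss $h(u)=I(u>0)$ of Han et al. (2026), which any constant score minimizes. The relative statistical efficiency of the losses in (5) also remains to be studied.

## Appendix A. Technical proofs

### A.1 Finite designs

Let $V$ be a finite set of covariate values. A *design* is a list $(\omega_l,\pi^l)_{l=1}^m$ of positive weights and probability vectors on $V$. For $r\in(0,\infty)^V$, define

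$$
L(g;r)=\sum_l\omega_l\sum_ir_i\pi_i^lf(H_i^l),\qquad H_i^l=\sum_j\pi^l_jh(g_j-g_i).
$$

**Lemma 6** *Suppose that all $\pi_i^l$ are positive, and let $(P_i)$ be a positive probability vector. There is a model in $\mathcal P_{\rm PH}$ with $P(X=i)=P_i$ and $\theta(i)=\log r_i$ for which $PR$ is a positive multiple of $L(\cdot\,;r)$.*

*Proof.* Let $\tau=m+1$ and $R=\max_ir_i$, and let $b$ be the smallest of all the $P_i$ and $\pi^l_i$. Set $\Lambda_0=0$ on $[0,1]$. Let $e^{-R\Lambda_0}$ decrease linearly by $\kappa\omega_lb^{-l}$ on $[l,l+1]$, with $\kappa$ chosen so that the total decrease is $1/2$. Define $P(C\ge t\mid X=i)$ to be one for $t\le1$, zero for $t>\tau$, and

$$
b^l(\pi_i^l/P_i)e^{-(R-r_i)\Lambda_0(t)}\quad\text{for }l<t\le l+1.
$$

This function is left-continuous, and it is nonincreasing by the choice of $b$. On $(l,l+1]$ we have $P(X=i,Y\ge t)=b^l\pi_i^le^{-R\Lambda_0(t)}$, so $\mu_t=\pi^l$. Substitution in (1) gives $PR=(\kappa/R)L$. ∎

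A *configuration* consists of a design, a score $g$, and slopes $s_{ij}\in[\dot h_-(g_j-g_i),\dot h_+(g_j-g_i)]$. Put

$$
q_{ij}=s_{ij}\sum_l\omega_l\pi^l_i\pi^l_j\dot f(H_i^l)\ge0,\qquad(Qr)_i=\sum_j(r_jq_{ji}-r_iq_{ij}).
$$

The derivative of $L$ at $g$ in a direction $\xi$ is at least $\sum_{i,j}r_iq_{ij}(\xi_j-\xi_i)=\xi^\top Qr$. Since $L$ is convex, $Qr$ is a subgradient at $g$.

Call the configuration *irreducible* if the directed graph $\{q_{ij}>0\}$ is strongly connected. An irreducible finite Markov chain has a unique stationary law, and that law is positive. Hence the kernel of $Q$ is then spanned by a positive vector, and the range of $Q$ consists of all vectors with sum zero.

By (C1) and left continuity, $\dot h_-(-u_0)>0$ for some $u_0>0$. Call a finite family of numbers *fine* if consecutive members are less than $u_0$ apart. A configuration is irreducible if its scores are fine and some $\pi^l$ is positive.

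### A.2 Proof of Theorem 1

*Step 1: proof of (i).* Put $g^*=\theta/c$ and $\xi=g-g^*$. For a probability measure $\mu$, let

$$
L_\mu(g)=\int e^{\theta(x)}f\left[\int h\{g(z)-g(x)\}\mu(dz)\right]\mu(dx).
$$

We have $P(Y\ge t)\mu_t\ge a_0P_X$, where $a_0=\inf_xP(Y\ge\tau\mid X=x)>0$. Thus $P(Y\ge t){\rm Var}_{\mu_t}(\xi)\ge a_0{\rm Var}\{\xi(X)\}$. By (1), it suffices to show that

$$
L_\mu(g)-L_\mu(g^*)\ge\kappa_1{\rm Var}_\mu(\xi), \tag{6}
$$

with $\kappa_1>0$ depending only on the pair, $\mathcal B$ and $\|\theta\|_\infty$.

In case (I), condition (C1) and the balance identity give $\dot h>0$ everywhere. Symmetrization yields

$$
L_\mu(g)=\frac12\iint\psi_{x,z}\{g(z)-g(x)\}\mu(dx)\mu(dz),\qquad\psi_{x,z}(u)=e^{\theta(x)}h(u)+e^{\theta(z)}h(-u).
$$

With $u^*=g^*(z)-g^*(x)$, we have $\dot\psi_{x,z}(u)=e^{\theta(x)}\dot h(-u)(e^{cu}-e^{cu^*})$. For $|u|\le2\mathcal B$, the ratio $\dot\psi_{x,z}(u)/(u-u^*)$ is therefore bounded below by a positive constant. Integrating from $u^*$ to $u$, and then over $(x,z)$, proves (6).

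In case (II), write $m_s(\xi;\mu)=s^{-1}\log\int e^{s\xi}d\mu$, with $m_0$ the mean. Then

$$
L_\mu(g)=\int e^{cg^*}\varphi_\gamma\{m_d(g;\mu)-g\}\,d\mu.
$$

Let $Z=\int e^{dg^*}d\mu$ and $\tilde\mu=e^{dg^*}\mu/Z$. Since $m_d(g;\mu)=m_d(g^*;\mu)+m_d(\xi;\tilde\mu)$ and $c=d+\gamma$,

$$
L_\mu(g)-L_\mu(g^*)=Ze^{\gamma m_d(g^*;\mu)}\varphi_\gamma\{m_d(\xi;\tilde\mu)-m_{-\gamma}(\xi;\tilde\mu)\}.
$$

This also holds when $d=0$ or $\gamma=0$. For $k(s)=\log\int e^{s\xi}d\tilde\mu$, the argument of $\varphi_\gamma$ equals

$$
\int_0^1\{\dot k(sd)-\dot k(-s\gamma)\}ds\ge\frac c2\min_{-\gamma\le s\le d}\ddot k(s).
$$

Each $\ddot k(s)$ is the variance of $\xi$ under a law whose density with respect to $\mu$ is uniformly bounded below. Since $\varphi_\gamma(y)\ge y$, (6) follows.

*Step 2: a subgroup of the plane.* Now take any pair. Let $\mathcal M$ be the set of points

$$
(g_j-g_i,\ \log r_j-\log r_i)
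$$

obtained from irreducible configurations, their positive kernel vectors $r$, and $i,j\in V$. It contains zero and is closed under negation.

It is also closed under addition. Take two configurations on disjoint sets, with marked indices $(i,j)$ and $(i',j')$. Shift the second score and rescale the second kernel vector so that their values at $i'$ match those of the first at $j$. Identify $j$ with $i'$ and concatenate the designs, extending their probability vectors by zero. New pairs have rate zero, whichever slopes they are given. The result is irreducible, and the combined vector $r$ lies in its kernel. The indices $(i,j')$ give the sum of the two points.

Thus $\mathcal M$ is a subgroup of $\mathbb R^2$. Its first coordinate takes every real value, because any two numbers belong to a fine family.

*Step 3: reversal when $\mathcal M$ is not contained in a line.* In this case $\mathcal M$ contains a lattice of rank two, so it meets $(-\infty,-M)\times(M,\infty)$. Hence some irreducible configuration, with score $g^\circ$, satisfies

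$$
g^\circ_x-g^\circ_{x'}<-M,\qquad\log(r_x/r_{x'})>M. \tag{7}
$$

Mix each $\pi^l$ with a small amount of the uniform vector. Irreducibility is retained, and the normalized kernel vector changes continuously by uniqueness and compactness. So (7) still holds.

Let $\mathbf 1_x$ denote a coordinate vector. Since $\mathbf 1_x-\mathbf 1_{x'}$ lies in the range of $Q$, a further small change of $r$ gives $Qr=\zeta(\mathbf 1_x-\mathbf 1_{x'})$ with $\zeta>0$, while preserving positivity and (7). The subgradient inequality gives

$$
L(g;r)-L(g^\circ;r)\ge\zeta(g_x-g_{x'}+M)\quad\text{for all }g.
$$

Lemma 6, with $P_x$ and $P_{x'}$ close to $1/2$, gives the conclusion of (ii).

*Step 4: a functional equation.* Otherwise $\mathcal M=\{(u,cu):u\in\mathbb R\}$ for some real $c$. Then $(e^{cg_i})_i$ lies in the kernel of every irreducible configuration. It remains to show that the pair is equivalent to (I) or (II). Normalize $h(0)=f(0)=0$.

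Fix $u$ and choose fine scores with $g_2-g_1=u$, together with any admissible slopes. The design consisting of the uniform vector is irreducible. It stays irreducible when $(1-\alpha,\alpha,0,\dots,0)$ is appended, for $0<\alpha<1$. Subtracting the two kernel equations gives

$$
\dot f\{\alpha h(u)\}s_{12}=e^{cu}\dot f\{(1-\alpha)h(-u)\}s_{21}.
$$

The slope $s_{12}$ can be varied with $s_{21}$ fixed, so $\dot h_-(u)=\dot h_+(u)$. Thus $h$ is continuously differentiable. Since $\dot h>0$ on $[0,\infty)$, the same equation gives $\dot h>0$ everywhere. Normalize further so that $\dot h(0)=\dot f(0)=1$. By continuity,

$$
\dot f\{\alpha h(u)\}\dot h(u)=e^{cu}\dot f\{(1-\alpha)h(-u)\}\dot h(-u),\qquad0\le\alpha\le1. \tag{8}
$$

At $\alpha=1$, this writes $e^{cu}$ as the product of $(f\circ h)'(u)$ and $1/\dot h(-u)$. Both factors are positive and nondecreasing, and by (C3) they are not both constant. Hence $c>0$.

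*Step 5: solution of (8).* Let $\beta(u)=\log\dot f\{h(u)\}$, which is continuously differentiable. Taking $\alpha=1$ gives

$$
\beta(u)=cu+\log\dot h(-u)-\log\dot h(u), \tag{9}
$$

so $\beta$ is odd. Put $k_0=\ddot f(0)$. Logarithmic differentiation of (8) in $\alpha$ at $\alpha=1$ gives

$$
h(u)\dot\beta(u)=-k_0\dot h(u)h(-u). \tag{10}
$$

If $k_0=0$, then $\beta\equiv0$. Thus $f(t)=t$ on $h(\mathbb R)$, and (9) is the identity in (I).

Suppose that $k_0\ne0$. Since $\dot\beta$ is even, (10) implies

$$
\dot h(u)/h(u)^2=\dot h(-u)/h(-u)^2,\qquad u\ne0.
$$

The even function $1/h(u)+1/h(-u)$ therefore equals a constant $-d$. Put $W(u)=1+dh(u)$, so that $W(u)=-h(u)/h(-u)>0$ for $u\ne0$. Equations (9) and (10) become

$$
\beta(u)=cu-2\log W(u),\qquad\dot\beta=k_0\dot h/W.
$$

Together they give $(k_0+2d)\dot h/W=c$. Letting $u\to0$ shows that $k_0+2d=c>0$. Hence $\dot h=1+dh$, and $h=\varphi_d$. Then $(f\circ h)'(u)=e^{(c-d)u}$, so $f\circ h=\varphi_\gamma$ with $\gamma=c-d$. Convexity of $h$ and $f\circ h$ gives $d,\gamma\ge0$, which is (II). ∎

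### A.3 Proof of Theorem 2

*Step 1: the gradient.* In $\mathcal P_{\rm IC}$, let $G(t)=P(C\ge t)$ and $\bar S(t)=ES(t\mid X)$. Then $\mu_t(dz)=S(t\mid z)P_X(dz)/\bar S(t)$. For a fixed score $g$, define

$$
\begin{aligned}
H_t(u)&=\int h\{g(z)-u\}\mu_t(dz),\\
A_t(u)&=\dot f\{H_t(u)\}\int\dot h_-\{g(z)-u\}\mu_t(dz),\\
B_t(u)&=\int\lambda(t\mid z)\dot f[H_t\{g(z)\}]\,\dot h_+\{u-g(z)\}\mu_t(dz),\\
D(x,u)&=\int_0^\tau G(t)S(t\mid x)\{B_t(u)-\lambda(t\mid x)A_t(u)\}dt.
\end{aligned}
$$

Both $A_t$ and $B_t$ are nonnegative. The function $B_t$ is nondecreasing, and $-A_t$ is the right derivative of the convex function $f\circ H_t$. Hence $D(x,\cdot)$ is nondecreasing. Its left limit $D(x,u-)$ is obtained by interchanging $\dot h_-$ and $\dot h_+$.

For $a,b\ge0$, the derivative of $h$ at $y$ in the direction $a-b$ is at most $a\dot h_+(y)-b\dot h_-(y)$. Differentiating (1), we obtain for bounded $\xi\ge0$

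$$
PR'(g;\xi)\le E\{\xi(X)D(X,g(X))\},\qquad PR'(g;-\xi)\le-E\{\xi(X)D(X,g(X)-)\}. \tag{11}
$$

If $h$ is differentiable, the first relation is an equality for every bounded $\xi$.

For bounded $\phi$, the map $t\mapsto\int\phi\,d\mu_t$ is Lipschitz. Almost everywhere, its derivative is

$$
-\int\lambda(t\mid z)\left\{\phi(z)-\int\phi\,d\mu_t\right\}\mu_t(dz).
$$

The chain rule therefore gives, for almost every $t$,

$$
B_t(u)-\partial_tA_t(u)=J_t(u)\equiv\int\lambda(t\mid z)\Gamma\{g(z)-u,\nu_{t,u}\}\mu_t(dz),
$$

where $\nu_{t,u}$ is the law of $g-u$ under $\mu_t$. Write $D(x,u)=E\int_0^C(SB_t+A_t\partial_tS)\,dt$ and integrate by parts. This gives

$$
D(x,u)=E\{A_C(u)S(C\mid x)\}-A_0(u)+\int_0^\tau G(t)S(t\mid x)J_t(u)\,dt. \tag{12}
$$

The calculation applies to any survival curve with bounded hazard, even if $x$ is outside the support of $X$.

*Step 2: sufficiency.* For fixed $v$, $\Gamma$ is a continuous function of three integrals against $\nu$. These can be approximated simultaneously using finitely supported measures, so (3) extends to compactly supported $\nu$. Thus $J_t\ge0$, and (12) gives

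$$
x\succ x'\ \Longrightarrow\ D(x,u)\le D(x',u)\quad\text{for all }u. \tag{13}
$$

The set $\{|g|\le\mathcal B\}$ is weakly compact in $L_2(P_X)$, and $PR$ is convex and norm-continuous on it. For $\rho>0$, the functional $PR(g)+\rho Eg(X)^2/2$ therefore has a minimizer $g$ there. Apply (11) to indicators of subsets of $\{g\le\mathcal B-1/j\}$ and $\{g\ge-\mathcal B+1/j\}$, for $j\ge1$. Outside a null set,

$$
\begin{aligned}
D(x,g(x))+\rho g(x)&\ge0\quad\text{if }g(x)<\mathcal B,\\
D(x,g(x)-)+\rho g(x)&\le0\quad\text{if }g(x)>-\mathcal B.
\end{aligned}
$$

If two nonexceptional points had $x\succ x'$ and $g(x)<g(x')$, then (13) would give

$$
0\le D(x,g(x))+\rho g(x)<D(x',g(x')-)+\rho g(x')\le0.
$$

So $g$ is concordant. The concordant scores bounded by $\mathcal B$ form a closed convex set, on which $PR$ attains its minimum. That minimum exceeds the minimum over $\{|g|\le\mathcal B\}$ by at most $\rho\mathcal B^2/2$. Letting $\rho\to0$ proves that the two minima are equal. Letting $\mathcal B\to\infty$ proves validity.

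*Step 3: a family of models.* Suppose that $\Gamma(v,\nu)<0$, where $\nu$ has positive masses $\pi_i$ at distinct points $w_1,\dots,w_k$. The inequality survives a small common shift of $v$ and $\nu$ to the left, and the addition of atoms of small mass. We may therefore assume that:

- $w_1=v$, and no $w_i$ is zero;
- $h$ is differentiable at every $\pm w_i$;
- the family $\{0,w_1,\dots,w_k\}$ is fine.

Take $V=\{1,\dots,k,x,x'\}$, with probabilities $P_i=(1-2\eta)\pi_i$ for $i\le k$ and $P_x=P_{x'}=\eta$. Let $C\equiv\tau=4$ and $g^\circ=(w_1,\dots,w_k,0,u)$, where $u\ge0$. With $R_j(t)=\min\{[t-j]_+,1\}$, define the distribution functions of $T$ on $[0,4]$ by

$$
\begin{aligned}
F_x&=\epsilon\{(r_x-\delta)R_0+\delta R_1\},&F_1&=\epsilon\{(r_1-\delta)R_0+\delta R_2\},\\
F_{x'}&=\epsilon\{(r_{x'}-\delta)R_0+\delta R_3\},&F_i&=\epsilon r_iR_0\quad(2\le i\le k).
\end{aligned}
$$

After a common first period, failures occur in group $x$, then in group $1$, and then in group $x'$. We will choose $r$ so that $x\succ x'$ and (2) holds.

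Set $s_{ij}=\dot h_+(g^\circ_j-g^\circ_i)$, except that $s_{x'x}=\dot h_-(-u)$. As $u\downarrow0$, all slopes converge to their values at $u=0$. Define

$$
D_i=\sum_jP_js_{ji}\int_0^4\frac{1-F_i}{\bar S}\,\dot f\{H_t(g_j^\circ)\}\,dF_j-\sum_js_{ij}\int_0^4\mu_t(j)\,\dot f\{H_t(g_i^\circ)\}\,dF_i.
$$

As in Section A.1, $(P_iD_i)_i$ is a subgradient of $PR$ at $g^\circ$, and $\sum_iP_iD_i=0$.

Every $dF_i$ contains a factor $\epsilon$. Thus $\Psi_i=D_i/\epsilon$ extends to a continuously differentiable function near $\epsilon=\eta=0$. Here its arguments are $r,\epsilon,\eta$ and the numbers $s_{ij}$ and $h(g_j^\circ-g_i^\circ)$, treated as free parameters.

At $\epsilon=\eta=u=0$, the map $\Psi$ is linear in $r$ and does not involve $\delta$. For $i\le k$ it satisfies $\pi_i\Psi_i=(Qr)_i$, where $Q$ comes from the irreducible configuration on $\{1,\dots,k\}$ with the single vector $\pi$. For $i\in\{x,x'\}$,

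$$
\Psi_i=\sum_{j\le k}r_j\pi_j\dot f\{H_0(w_j)\}\dot h(-w_j)-Ar_i,\qquad A=\dot f(H)K.
$$

Some $w_j$ lies within $u_0$ of zero. Hence $A>0$, and the sum is positive when $r$ is positive. It follows that $\Psi=0$ has a positive solution $r^0$ with $r_1^0=1$ and $r^0_x=r^0_{x'}$.

The Jacobian of $(\Psi_i)_{i\ne1}$ with respect to $(r_i)_{i\ne1}$ is nonsingular. Indeed, a null vector extended by $r_1=0$ satisfies $Qr=0$, since the entries of $Qr$ sum to zero. This forces $r_1=\dots=r_k=0$, and then $r_x=r_{x'}=0$.

Fix $0<\delta<\min_ir_i^0$. For small $\epsilon,\eta,u,\zeta\ge0$, the implicit function theorem gives a solution $r$ near $r^0$, continuous in the free parameters and in $\zeta$, of

$$
r_1=1,\qquad\Psi_i=0\ \ (2\le i\le k),\qquad\Psi_x=\zeta,\qquad\Psi_{x'}=-\zeta. \tag{14}
$$

For small $\epsilon>0$, the resulting $F_i$ are nondecreasing and have bounded hazards.

*Step 4: necessity.* First take $\eta=u=\zeta=0$ and $\epsilon>0$. Then $D_x=D(x,0)$ and $D_{x'}=D(x',0)$, and both vanish. Subtracting the two instances of (12) gives

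$$
0=A_4(0)(F_x-F_{x'})(4)+\int_0^4(F_x-F_{x'})J_t(0)\,dt,
$$

where $F_x-F_{x'}=\epsilon(r_x-r_{x'})R_0+\epsilon\delta(R_1-R_3)$.

As $\epsilon\to0$, we have $A_4(0)\to A$ and $J_t(0)=O(\epsilon)$ uniformly. On $(1,2)\cup(3,4)$, only groups of mass zero fail, so $J_t(0)=0$. On $(2,3)$, we have $J_t(0)=\epsilon\delta\pi_1\{\Gamma(v,\nu)+o(1)\}$ uniformly. The function $R_1-R_3$ is zero on $[0,1]$ and one on $[2,3]$. Consequently,

$$
(r_x-r_{x'})\{A+o(1)\}=-\epsilon\delta^2\pi_1\{\Gamma(v,\nu)+o(1)\}.
$$

Fix $\epsilon>0$ small enough that $r_x>r_{x'}$. By continuity, this inequality persists for sufficiently small positive $\eta,u,\zeta$. In the resulting model $x\succ x'$. By (14) and $\sum_iP_iD_i=0$, the subgradient equals $\eta\epsilon\zeta(\mathbf 1_x-\mathbf 1_{x'})$. Therefore

$$
PR(g)-PR(g^\circ)\ge\eta\epsilon\zeta\{g(x)-g(x')+u\}\quad\text{for all }g,
$$

which is (2). ∎

### A.4 Proof of Theorem 3

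By Theorems 1 and 2, it suffices to check (3) within the two families.

For (I), condition (4) forces $\dot h$ to be bounded, and we may normalize $\sup\dot h=1$. By balance, (4) becomes $\dot h(v)(1+e^{-cv})\ge1$, which is the lower bound in (5). The upper bound follows from $\dot h\le1$ and $\dot h(v)=e^{cv}\dot h(-v)$. Conversely, (5) implies (4).

For (II), let $\nu$ be the point mass at $w$. Since $\dot f\{\varphi_d(y)\}=e^{(\gamma-d)y}$ and $\ddot f\{\varphi_d(y)\}=(\gamma-d)e^{(\gamma-2d)y}$,

$$
\Gamma(w-1,\nu)=\gamma e^{\gamma w}\varphi_d(-1)+e^{\gamma-dw}.
$$

If $\gamma>0$, this is negative for large $w$. If $\gamma=0$, the pair is equivalent to $(\log t,e^{cu})$. For that pair the first two terms of $\Gamma$ cancel for every $(v,\nu)$, leaving $\Gamma=c/H>0$. This proves the classification.

Next, take a pair in (I) or (II) that violates (3), and consider the construction in Section A.3. By (6), $g^\circ$ minimizes $L_\mu$ for every $\mu$ when $\theta=cg^\circ$. Hence $r=e^{cg^\circ}$ solves $\Psi=0$ at $\epsilon=u=0$ for small $\eta>0$, and by continuity also for $\eta=0$. Thus $r_1^0,\dots,r_k^0,r_x^0$ are distinct.

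Choose $\delta$ smaller than all gaps between these numbers. We have $\epsilon(r_i-\delta)R_0\le F_i\le\epsilon r_iR_0$ for every $i$, and $F_x\ge F_{x'}$. For $r$ close to $r^0$, no two survival curves in the counterexample cross.

For the last assertion, the case $\mathcal P_{\rm PH}$ follows from Theorem 1(i). In $\mathcal P_{\rm IC}$, we claim that $\Gamma(v,\nu)>0$ for $\nu$-almost every $v$. This was shown above for the Cox pair. Under (5), we have $\Gamma\ge1-K$, which suffices if $K<1$. If $K=1$, then $\dot h(v)=1$ for $\nu$-almost every $v$, and $\Gamma=\dot h(-v)>0$ there.

A positive hazard now gives $J_t(u)>0$. By (12) and continuity of the survival curves, $D(x,u)<D(x',u)$ for all $u$ whenever $x\succ x'$. Any minimizer satisfies $D(x,g(x))=0$ almost everywhere. Since $D(x',\cdot)$ is nondecreasing, this forces $g(x)>g(x')$ for almost every such pair. ∎

### A.5 Proof of Corollary 4

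We have $P(Y\ge\tau)>0$. By the Glivenko–Cantelli theorem, the empirical group proportions in the risk set converge almost surely to $\mu_t$, uniformly in $t\le\tau$. Replacing them by $\mu_t$ changes $PR_n$ by $o(1)$, uniformly over $[-\mathcal B,\mathcal B]^V$.

The resulting expression averages independent, identically distributed, bounded functions that are uniformly Lipschitz in $g$. It therefore converges almost surely to $PR$, uniformly on this cube. Hence $\limsup_nPR(\check g_n)\le PR(g^\circ)$, and (2) gives the result. ∎

### A.6 Proof of Proposition 5

First let $h$ be continuously differentiable. Let $g$ minimize $PR(g)+\rho Eg(X)^2/2$ over the concordant scores bounded by $\mathcal B$. In the notation of Section A.3, with $H$ and $K$ computed from $\nu_{t,u}$,

$$
J_t(u)=B_t(u)+{\rm Cov}_{\mu_t}\big\{\lambda(t\mid\cdot),\ \ddot f(H)Kh(g-u)+\dot f(H)\dot h(g-u)\big\}.
$$

The second argument of the covariance is nondecreasing in $g$, because $\ddot f\ge0$. Non-crossing hazards and concordance give $\{\lambda(t\mid z)-\lambda(t\mid z')\}\{g(z)-g(z')\}\ge0$ for almost every $(t,z,z')$. The covariance is thus nonnegative for almost every $t$, and (13) holds for this $g$.

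Let $g^\#(x)$ be the zero of the continuous, strictly increasing function $u\mapsto D(x,u)+\rho u$, truncated to $[-\mathcal B,\mathcal B]$. By (13), $g^\#$ is concordant. The derivative of the penalized loss at $g$ towards $g^\#$ is

$$
E\big[\{D(X,g(X))+\rho g(X)\}\{g^\#(X)-g(X)\}\big].
$$

It is nonnegative by optimality, while its integrand is negative wherever $g^\#\ne g$. Hence $g=g^\#$ almost everywhere. This is the first-order condition over the whole set $\{|g|\le\mathcal B\}$, so $g$ minimizes the penalized loss there. Letting $\rho\to0$ shows that imposing concordance does not raise the minimum of $PR$ on that set.

For general $h$, apply this conclusion to $h_\sigma(u)=(2\sigma)^{-1}\int_{-\sigma}^{\sigma}h(u+s)\,ds$. The pair $(f,h_\sigma)$ satisfies (C1) and (C2), which are all that the argument uses. As $\sigma\to0$, its loss converges to $PR$ uniformly on $\{|g|\le\mathcal B\}$, so the conclusion passes to the limit. Finally, let $\mathcal B\to\infty$. ∎
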